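# A Short Convergence Proof for Robust Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**—The robust multidimensional scaling (RMDS) algorithm of Forero and Giannakis alternates between thresholding outliers and updating an embedding. Its main convergence theorem asserts that the limit points form a connected set, and that they are usable local minima of an $\ell_1$-regularized stress. The second assertion is false, so the theorem cannot be proved at its stated strength: a three-object example violates it on an open set of initializations. This work proves the theorem with "usable local minima" replaced by "stationary points," without added hypotheses. The proof needs only one descent inequality and compactness, and it also gives convergence of the cost. For one-dimensional embeddings, a limit point is shown to be a local minimum exactly when it is usable. A four-object example shows that this equivalence fails in the plane, even under random initialization.

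**Index Terms**—Convergence, majorization-minimization, multidimensional scaling, robustness, stationary points.

## I. INTRODUCTION

Multidimensional scaling (MDS) represents $N$ objects by points in $\mathbb{R}^p$ whose distances fit given dissimilarities. Since a few gross errors can ruin a least-squares fit, Forero and Giannakis [1] attach an $\ell_1$-penalized outlier variable to each dissimilarity. The central guarantee for their solver, RMDS, is [1, Prop. 3]: the set of limit points is connected and consists of usable local minima. Convergence of the cost is stated in [1, Prop. 4].

The closest earlier analysis is de Leeuw's treatment of the non-robust SMACOF algorithm [2], [3], reviewed in [4]. It majorizes the stress through the Cauchy-Schwarz inequality, shows that the steps tend to zero, and concludes that the limit set is connected. The same pattern underlies the difference-of-convex algorithm [5], which has also been applied to MDS [6]. For a more recent robust variant of SMACOF, convergence of the cost is proved in [7]. Arguments of this kind do not exclude saddle points. For the ordinary stress, it is known that local minima are usable [8], and that non-differentiable points admit explicit descent directions [9].

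The present work applies de Leeuw's pattern directly to RMDS. The iteration is written point by point in Section II. In this form, completing a square bounds the length of each step by the decrease in cost, and the corrected theorem follows in Section III. Section IV shows that the correction is necessary, and Section V concludes.

The contributions are: (i) a short, self-contained proof of connectedness, stationarity and convergence of the cost; (ii) a description of how much local minimality the limit points retain; and (iii) counterexamples to the published statement that persist under random initialization. The individual tools in (i) and (ii) are classical and are credited where they are used.

Regarding notation, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle X,Z\rangle:=\operatorname{Tr}(XZ^T)$. A matrix $X=[x_1,\dots,x_N]$ is *centered* if $\sum_n x_n=0$. The symbol $\mathcal{O}(\cdot)$ denotes order of magnitude.

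## II. BACKGROUND AND PROBLEM FORMULATION

Fix dissimilarities $\delta_{n,m}=\delta_{m,n}\ge0$ and a parameter $\lambda>0$. For $X\in\mathbb{R}^{p\times N}$, let $d_{n,m}(X):=\|x_n-x_m\|$. With $O=[o_{n,m}]$ a symmetric matrix having zero diagonal, the regularized stress is

$$
f(O,X):=\sum_{n<m}\Big(\big[\delta_{n,m}-o_{n,m}-d_{n,m}(X)\big]^2+\lambda|o_{n,m}|\Big). \tag{1}
$$

### A. The RMDS iteration

The scalar function $o\mapsto(r-o)^2+\lambda|o|$ is minimized at $S(r):=\operatorname{sgn}(r)\max\{|r|-\lambda/2,0\}$. Hence $f(\cdot,X)$ is minimized by the matrix $\Theta(X)$ with entries $S(\delta_{n,m}-d_{n,m}(X))$. The map $\Theta$ is Lipschitz. RMDS performs the updates

$$
O^{(t+1)}=\Theta(X^{(t)}),\qquad
x_n^{(t+1)}=\frac1N\sum_{m\ne n}a^{(t)}_{n,m}\,u^{(t)}_{n,m}. \tag{2}
$$

Here $a^{(t)}_{n,m}:=\delta_{n,m}-o^{(t+1)}_{n,m}$, and $u^{(t)}_{n,m}$ is the unit vector along $x^{(t)}_n-x^{(t)}_m$, or zero if these points coincide.

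Since $S(r)$ lies between $0$ and $r$, the number $a^{(t)}_{n,m}$ lies between $\delta_{n,m}$ and $d_{n,m}(X^{(t)})$. In particular,

$$
a^{(t)}_{n,m}\ge0. \tag{3}
$$

Also, $u^{(t)}_{n,m}=-u^{(t)}_{m,n}$, so $X^{(t)}$ is centered for $t\ge1$.

In the matrix notation of [1], the embedding update is $X^{(t)}L_1L^\dagger$. There $L_1$ is the Laplacian with weights $a^{(t)}_{n,m}/d_{n,m}(X^{(t)})$, taken as zero for coincident points, and $L^\dagger=N^{-1}(I-N^{-1}\mathbf 1\mathbf 1^T)$. Because $L_1\mathbf 1=0$, this update is the same as (2).

### B. Usable and stationary points

Following [1], a pair $(O,X)$ is *usable* if $d_{n,m}(X)>0$ whenever $o_{n,m}\ne\delta_{n,m}$. It is called *stationary* here if $O=\Theta(X)$ and there are vectors $u_{n,m}=-u_{m,n}$ such that

$$
\|u_{n,m}\|\le1,\qquad u_{n,m}^T(x_n-x_m)=d_{n,m}(X), \tag{4a}
$$

$$
\sum_{m\ne n}\big[\delta_{n,m}-o_{n,m}-d_{n,m}(X)\big]u_{n,m}=0\quad\text{for all }n. \tag{4b}
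$$

Condition (4a) says that $u_{n,m}$ is a subgradient of the norm at $x_n-x_m$, and it implies $d_{n,m}(X)u_{n,m}=x_n-x_m$. When the points are distinct, (4b) is the equation $\nabla_Xf=0$.

## III. CONVERGENCE VIA A SINGLE INEQUALITY

A descent inequality is derived first (Section III-A). It is then used to describe the limit points (Section III-B).

### A. The descent inequality

Fix $t\ge1$, and drop the superscripts on $a_{n,m}$ and $u_{n,m}$. Every centered $Z$ satisfies $\sum_{n<m}d^2_{n,m}(Z)=N\|Z\|^2$. Expanding (1) therefore gives, with $K$ and $K'$ independent of $Z$,

$$
\begin{aligned}
f(O^{(t+1)},Z)&=K+N\|Z\|^2-2\sum_{n<m}a_{n,m}d_{n,m}(Z)\\
&\le K+N\|Z\|^2-2\sum_{n<m}a_{n,m}u_{n,m}^T(z_n-z_m)\\
&=K+N\|Z\|^2-2N\langle X^{(t+1)},Z\rangle\\
&=K'+N\|Z-X^{(t+1)}\|^2 .
\end{aligned}
$$

The second line uses (3) and the Cauchy-Schwarz inequality, as in [2], and the third uses (2).

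Setting $Z=X^{(t+1)}$ shows that the new cost is at most $K'$. At $Z=X^{(t)}$ equality holds throughout, and the left side is at most $f(O^{(t)},X^{(t)})$ by the choice of $O^{(t+1)}$. This proves the following.

**Lemma 1.** *For every $t\ge1$,*

$$
f(O^{(t+1)},X^{(t+1)})+N\|X^{(t+1)}-X^{(t)}\|^2\le f(O^{(t)},X^{(t)}). \tag{5}
$$

### B. Limit points

Let $\bar\Omega$ be the set of limit points of $\{(O^{(t)},X^{(t)})\}_{t\ge1}$. The next result is the corrected form of [1, Prop. 3], and it contains [1, Prop. 4] (see Appendix A for the proof).

**Proposition 1.** *For every initialization, $\bar\Omega$ is nonempty, compact and connected. Every $(\bar O,\bar X)\in\bar\Omega$ is stationary, and $f(O^{(t)},X^{(t)})$ decreases to $f(\bar O,\bar X)$.*

Usability determines whether a limit point is minimal to first order (see Appendix B for the proof).

**Proposition 2.** *Let $(O,X)\in\bar\Omega$.*

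*(i) If $(O,X)$ is not usable, then $f$ has a negative directional derivative there, so $(O,X)$ is not a local minimum.*

*(ii) If $(O,X)$ is usable, then it is a fixed point of (2), and there is $C\ge0$ such that*

$$
f(O',X')\ge f(O,X)-C\|X'-X\|^2 \tag{6}
$$

*for all $O'$ and all $X'$ near $X$.*

*(iii) If $p=1$, one can take $C=0$ in (ii). Thus a limit point is a local minimum if and only if it is usable.*

**Remark 1.** *(Comparison with the original proof)* The argument in [1] builds a majorizer from two Laplacians and interleaves the updates as point-to-set maps. It then checks five properties in order to invoke an external convergence theorem, and it imports a result on local minima of the stress. Proposition 1 needs none of this, since (5) bounds the steps directly. The sign property (3) corresponds to [1, Lemma 1] and was reproved above.

## IV. COUNTEREXAMPLES

For any nonzero data, the initialization $X^{(0)}=0$ already contradicts [1, Prop. 3]. The iterates remain at $0$, where $\delta_{n,m}-o_{n,m}=\min\{\delta_{n,m},\lambda/2\}$, so the limit is not usable.

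However, [1] prescribes a random initialization. The two examples below fail on nonempty open sets of initializations. They therefore fail with positive probability whenever $X^{(0)}$ has an everywhere positive density.

### A. A limit that is neither usable nor a local minimum

Take $N=3$, $p=1$, $\lambda=2$, and

$$
\delta_{1,2}=\delta_{1,3}=1,\qquad \delta_{2,3}=4 .
$$

Start from any $X$ with $x_2-x_1=\alpha$ and $x_3-x_2=3+\beta$, where $\alpha,\beta\in(0,1)$, and put $s:=\alpha+\beta$. The residuals $\delta_{n,m}-d_{n,m}(X)$ of the pairs $(1,2)$, $(2,3)$, $(1,3)$ are $1-\alpha$, $1-\beta$, $-2-s$. Hence $a_{1,2}=1$, $a_{2,3}=4$, $a_{1,3}=2+s$, and (2) returns

$$
[\,-1-s/3,\ \ -1,\ \ 2+s/3\,].
$$

This has the same form, with both $\alpha$ and $\beta$ replaced by $s/3$. Each iteration thus multiplies $s$ by $2/3$, and the iterates converge to

$$
\bar X=[-1,-1,2],\qquad \bar o_{1,2}=\bar o_{2,3}=0,\qquad \bar o_{1,3}=-1 .
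$$

The limit is not usable, because $\bar x_1=\bar x_2$ while $\bar o_{1,2}\ne\delta_{1,2}$. It is not a local minimum, because for $0<\varepsilon<1$

$$
f\big(\bar O,[-1+\varepsilon,-1,2]\big)=3+2(1-\varepsilon)^2<5=f(\bar O,\bar X).
$$

It is not even a fixed point, since (2) sends $\bar x_1$ to $-2/3$. This is why general subgradients must be allowed in (4).

### B. A usable limit that is not a local minimum

Take $N=4$, $p=2$, $\lambda=2\sqrt5$, and

$$
\delta_{1,2}=\delta_{2,3}=\delta_{3,4}=\delta_{1,4}=9/2,\qquad \delta_{1,3}=\sqrt5,\qquad \delta_{2,4}=2 .
$$

For small $\varepsilon\ge0$, let $X_\varepsilon$ be the rhombus

$$
x_1=-x_3=\big(\sqrt5(1+\varepsilon),\,0\big),\qquad x_2=-x_4=(0,\,2-\varepsilon).
$$

Let $O_\varepsilon$ have $o_{1,3}=o_{3,1}=-2\sqrt5\,\varepsilon$ and zeros elsewhere. The side length of the rhombus is $\ell=(9+6\varepsilon+6\varepsilon^2)^{1/2}=3+\varepsilon+\tfrac56\varepsilon^2+\mathcal O(\varepsilon^3)$. Therefore

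$$
f(O_\varepsilon,X_\varepsilon)=4\big(\tfrac92-\ell\big)^2+5+20\varepsilon+(2-2\varepsilon)^2=18-2\varepsilon^2+\mathcal O(\varepsilon^3).
$$

Thus $(0,X_0)$ is usable but is not a local minimum, and the same holds for its rotations. The following lemma completes the example (see Appendix C for the proof).

**Lemma 2.** *For these data, there is a nonempty open set of initializations from which every limit point has the form $(0,VX_0)$, with $V$ a rotation.*

**Remark 2.** *(Where the original argument fails)* Three steps in [1, App. B] are invalid. Usability is inferred from $o_{n,m}<\delta_{n,m}$, which does not bound $d_{n,m}$ from below. Limit points are asserted to be fixed points, although (2) can be discontinuous where points coincide (Section IV-A). Finally, first-order conditions are treated as sufficient for a local minimum (Section IV-B).

## V. CONCLUSIONS

One descent inequality shows that the RMDS cost converges and that the limit points form a connected set of stationary points. The published claim that they are usable local minima is false. Usability can fail on the line, and usable limits can fail to be local minima in the plane.

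In both open-set examples, a limiting residual lies exactly at the threshold $\pm\lambda/2$. Whether the published conclusion holds for almost all data together with almost all initializations is not decided here.

## APPENDIX A
## PROOF OF PROPOSITION 1

*Compactness and cost.* By (5), the nonnegative costs decrease to a limit. They bound every summand of (1), hence $O^{(t)}$ and all distances $d_{n,m}(X^{(t)})$. Since $X^{(t)}$ is centered, the iterates are bounded, and $\bar\Omega$ is nonempty and compact. By continuity, $f$ equals the limiting cost on $\bar\Omega$.

*Connectedness.* Since the costs converge, (5) gives $X^{(t+1)}-X^{(t)}\to0$. Since $\Theta$ is Lipschitz, also $O^{(t+1)}-O^{(t)}\to0$.

The rest is Ostrowski's argument [10]. Suppose $\bar\Omega$ splits into two nonempty compact sets at distance $3\eta>0$. Eventually every iterate is within $\eta$ of one of these sets, and every step is shorter than $\eta$. From then on, the iterates cannot pass from one neighborhood to the other. This is impossible, since both sets contain limit points.

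*Stationarity.* Given $(\bar O,\bar X)\in\bar\Omega$, choose a subsequence converging to it along which each bounded sequence $u^{(t)}_{n,m}$ also converges, say to $\bar u_{n,m}$. Condition (4a) holds at each iterate and passes to the limit. Because the steps vanish, taking limits in (2) yields $\bar O=\Theta(\bar X)$ and

$$
\sum_{m\ne n}(\delta_{n,m}-\bar o_{n,m})\bar u_{n,m}
=N\bar x_n=\sum_{m\ne n}(\bar x_n-\bar x_m)
=\sum_{m\ne n}d_{n,m}(\bar X)\bar u_{n,m}.
$$

This is (4b). ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

Put $a_{n,m}:=\delta_{n,m}-o_{n,m}$ and $r_{n,m}:=a_{n,m}-d_{n,m}(X)$. Since $O=\Theta(X)$, the argument for (3) gives $a_{n,m}\ge0$. Let $\mathcal Z$ be the set of pairs $n<m$ with $x_n=x_m$.

(i) The argument is that of [8]. For any $Z$, the function $\varepsilon\mapsto f(O,X+\varepsilon Z)$ is the sum of a function differentiable at $0$ and the term

$$
-2|\varepsilon|\sum_{(n,m)\in\mathcal Z}a_{n,m}d_{n,m}(Z).
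$$

If $(O,X)$ is not usable and $Z$ has distinct columns, the last sum is positive. The directional derivatives along $Z$ and $-Z$ then have a negative sum, so one of them is negative.

(ii) Usability gives $a_{n,m}=r_{n,m}=0$ on $\mathcal Z$. Outside $\mathcal Z$, condition (4a) forces $u_{n,m}$ to be the unit vector used in (2). Since $X$ is centered, (4b) says that $(O,X)$ is a fixed point.

Optimality of $O$ means that $2r_{n,m}$ is a subgradient of $\lambda|\cdot|$ at $o_{n,m}$. Omit the pair index, and use primes for quantities at $(O',X')$. Convexity gives

$$
(\delta-o'-d')^2\ge r^2-2r(o'-o)-2r(d'-d),\qquad
\lambda|o'|\ge\lambda|o|+2r(o'-o).
$$

By (4b), $\sum_{n<m}r_{n,m}u_{n,m}^T(z_n-z_m)=0$ for every $Z$. Adding the two inequalities over all pairs, and using this identity with $Z=X$ and $Z=X'$, gives

$$
f(O',X')\ge f(O,X)-2\sum_{n<m}r_{n,m}\big[d_{n,m}(X')-u_{n,m}^T(x'_n-x'_m)\big].
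$$

Pairs in $\mathcal Z$ contribute nothing. For every other pair, the bracket is the first-order Taylor remainder of the norm at a nonzero vector, so it is $\mathcal O(\|X'-X\|^2)$. This proves (6).

(iii) For $p=1$, the norm is linear near any nonzero point, so these remainders vanish near $X$. Together with (i), this gives the equivalence. ∎

## APPENDIX C
## PROOF OF LEMMA 2

At $X_0$, the residual of the pair $(1,3)$ is $-\sqrt5$, and all others have magnitude at most $2<\sqrt5=\lambda/2$. Hence $\Theta(X)=0$ for $X$ near $X_0$, provided that $d_{1,3}(X)\le2\sqrt5$. It suffices to find an open invariant region, for the update with $O=0$, on which this condition holds and the iterates approach $X_0$ up to rotation.

*Linearization.* Write a centered configuration as $x_1=w+b$, $x_3=w-b$, $x_2=-w+c$, $x_4=-w-c$. With $\nu(y):=y/\|y\|$, the update with $O=0$ is

$$
\begin{aligned}
b^+&=\tfrac{\sqrt5}{4}\nu(b)+\tfrac9{16}\textstyle\sum\nu(b\pm c\pm2w),\\
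c^+&=\tfrac12\nu(c)+\tfrac9{16}\textstyle\sum\nu(c\pm b\pm2w),\\
w^+&=\tfrac9{16}\textstyle\sum\nu(2w\pm b\pm c),
\end{aligned}
$$

where each sum runs over all four choices of signs. This map fixes $X_0$ and is smooth near it. The derivative of $\nu$ is even, and

$$
D\nu(\sqrt5,\pm2)=\frac1{27}\begin{bmatrix}4&\mp2\sqrt5\\ \mp2\sqrt5&5\end{bmatrix}.
$$

Put $b=(\sqrt5+\beta_1,\beta_2)$ and $c=(\gamma_1,2+\gamma_2)$. To first order, $w^+=\operatorname{diag}(\tfrac23,\tfrac56)\,w$ and

$$
\begin{aligned}
12\beta_1^+&=4\beta_1-2\sqrt5\gamma_2,&\qquad 12\gamma_2^+&=5\gamma_2-2\sqrt5\beta_1,\\
12\beta_2^+&=8\beta_2-2\sqrt5\gamma_1,&\qquad 12\gamma_1^+&=7\gamma_1-2\sqrt5\beta_2 .
\end{aligned}
$$

The update commutes with rotations, so each iterate may be rotated to a normal position, as in [3], [4]. Choose the position with $\beta_2=0$. To first order, this rotation replaces $\gamma_1^+$ by $\gamma_1^++2\beta_2^+/\sqrt5=\gamma_1/4$, and leaves $\beta_1^+$, $\gamma_2^+$ and $w^+$ unchanged.

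As coordinates for normalized configurations, use $w$ together with

$$
\xi:=\sqrt5\gamma_2-2\beta_1,\qquad \eta:=(\sqrt5\beta_1+2\gamma_2,\ \gamma_1).
$$

With $\rho:=\xi^2+\|\eta\|^2+\|w\|^2$, the normalized update satisfies

$$
\xi^+=\tfrac34\xi+\mathcal O(\rho),\qquad
\|\eta^+\|\le\tfrac14\|\eta\|+\mathcal O(\rho),\qquad
\|w^+\|\le\tfrac56\|w\|+\mathcal O(\rho).
$$

*An invariant region.* For small $\kappa>0$, consider the nonempty open set

$$
\mathcal R:=\{\,0<\xi<\kappa,\ \ \|\eta\|<\xi/2,\ \ \|w\|^2<\kappa\xi\,\}.
$$

On $\mathcal R$ one has $\rho\le3\kappa\xi$ and $\sqrt{\kappa\xi}\le\kappa$. Hence, with constants independent of $\kappa$,

$$
\xi^+=\big(\tfrac34+\mathcal O(\kappa)\big)\xi,\qquad
\|\eta^+\|\le\big(\tfrac18+\mathcal O(\kappa)\big)\xi,\qquad
\|w^+\|^2\le\big(\tfrac{25}{36}+\mathcal O(\kappa)\big)\kappa\xi .
$$

Since $\tfrac18<\tfrac38$ and $\tfrac{25}{36}<\tfrac34$, the set $\mathcal R$ is invariant for small $\kappa$, and $0<\xi^+\le\tfrac45\xi$ on it. All the coordinates therefore tend to zero.

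On $\mathcal R$, one also has $9\beta_1=\sqrt5\eta_1-2\xi<0$. Thus $d_{1,3}<2\sqrt5$ along the whole orbit, which is therefore an RMDS orbit with $O^{(t)}=0$. Finally, centering and normalization are continuous near $X_0$, so the initializations they map into $\mathcal R$ include a nonempty open set. ∎
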